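\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Gp}{\mathsf{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\vol}{vol}
\title{Reverse quantum state diffusion for every ensemble,\\ with a nearly optimal bound on the score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The known backward equation for quantum state diffusion is derived under the assumption that the state has a smooth positive density on projective space. For many Lindbladians it has no density at all. We remove the assumption: the backward equation holds, down to the initial time, for every time-independent Lindbladian and every ensemble of pure or mixed states, under heterodyne or homodyne detection. We also bound its score universally. In dimension $d$, with total jump rate $\Gamma$, the Fisher information at time $t$ is at most $Cd^4\log d\,(1/t+\Gamma d^2\log d)$, where $C$ is an absolute constant. Neither the Hamiltonian nor the ensemble enters this bound. The coefficient of $1/t$ is optimal up to the logarithm, already for pure states and one jump operator. One may replace $d^2$ by the dimension of the Lie algebra of the dynamics, which can be exponentially smaller. Time independence is needed: we exhibit a smooth time-dependent Hamiltonian for which the reversed state is not a semimartingale.
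\end{abstract}

\section{Introduction}
When the environment of a Markovian open quantum system is monitored continuously, the conditional state of the system performs a diffusion whose average solves the Lindblad equation \cite{BG}. Heterodyne detection leads to quantum state diffusion, described by Gisin's stochastic differential equation (SDE) \cite{GP}. Bompais, Gu\c{t}\u{a} and Garrahan \cite{BGG} and Vu and Rebentrost \cite{VR} recently found the time reversal of such dynamics. Its drift contains the score, the logarithmic derivative of the law of the state along the noise.

The backward equation of \cite[Theorem 1]{VR} is derived for laws with a smooth positive density with respect to the Fubini-Study measure. This is a real restriction, because monitored systems can stay on submanifolds of low dimension \cite{SER}. Take $k\ge5$ fermionic modes with a hopping Hamiltonian, and monitor the occupation numbers. A pure initial state then stays on a group orbit of dimension at most $2k^2$, inside a manifold of dimension $2(2^k-1)$, so its law is singular at all times. Two questions arise. Does the backward equation hold without any assumption on the law? And how large can its score be?

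Theorem \ref{thm: main} answers both. The score, defined by integration by parts, always exists. The backward SDE holds on the whole closed time interval and determines the law of the reversed process. The mean square of the score, which is the Fisher information $I(t)$, satisfies
\begin{align}
I(t)\le C\,n^2\log n\,\Big(\frac1t+\Gamma\,n\log n\Big).\label{eq: intro}
\end{align}
Here $C$ is an absolute constant, $\Gamma$ is the sum of the squared norms of the jump operators, and $n\le2d^2$ is the dimension of the Lie algebra of the dynamics. For the fermions above one can take $n=2k^2$. The power $n^2$ cannot be lowered: for pure states, one jump operator and arbitrarily small $\Gamma$, the quantity $tI(t)$ can exceed any number below $2(d^2-d+1)^2$ (Proposition \ref{prop: lower}). The error bound for learned scores extends to the same generality (Corollary \ref{cor: learned}). In contrast, reversal can fail if the Hamiltonian depends smoothly on time (Proposition \ref{prop: failure}).

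The proof takes place on the Lie group that carries the linear form of the dynamics. A matrix inequality (Lemma \ref{lem: doubling}) produces a norm on the Lie algebra in which the geometry has absolute bounds, however degenerate the noise is. In this norm, Malliavin calculus bounds the score by $n^{Cn}$. The entropy sees only the logarithm of this poor bound. Since the Fisher information decreases in time and is controlled by the growth of the entropy, we recover the polynomial bound \eqref{eq: intro}.

Section \ref{sec: qsd} sets up the dynamics and defines the score. Section \ref{sec: group} treats diffusions on Lie groups, and Section \ref{sec: backward} deduces the backward SDE. Section \ref{sec: limits} gives the lower bounds and the counterexample, and Section \ref{sec: discussion} lists what remains open. Appendices \ref{app: norm}--\ref{app: limits} contain the longer proofs.

\paragraph{Comparison with earlier work.} The form of the backward equation is due to \cite{BGG} and \cite{VR}. The former states it for general Lindbladians, but its derivation divides by the law of the state and differentiates its logarithm. These operations are justified in \cite[Appendix H]{VR} for smooth positive densities on pure states. The only bound on the score in these papers concerns the depolarizing channel, where \cite{VR} obtains $2(d-1)/t$ from the Li-Yau inequality. Our lower bound shows that linear growth in $d$ does not persist for general Lindbladians.

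The classical reversal theorems \cite{HP,Pardoux,MNS} assume densities, while \cite{CCGL} assumes finite entropy relative to a process whose reversal is known. Once the score is controlled, we follow Pardoux's method of enlarging the filtration \cite{Pardoux}. The mere existence of the score could also be drawn from the integration by parts formulas of Kusuoka and Stroock for vector fields with finitely generated brackets \cite{KS,Kusuoka}. Their constants depend on the vector fields, hence on the Hamiltonian and on the relations among the brackets. Baudoin and Yang \cite{BY} prove a pointwise Li-Yau inequality for each left-invariant sub-Laplacian, again with constants that depend on the operator, and without a general drift. On Carnot groups, dilations give an explicit constant \cite{BB}. The main new point here is an estimate that is uniform over all generators and has nearly the right dependence on the dimension. Its proof borrows the parallel sum of matrices \cite{AD}, the idea of adapting the geometry to the scale \cite{NSW}, Malliavin calculus on Lie groups \cite{Melcher}, and the monotonicity of entropy increments for random walks on groups \cite{KV}.

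\section{Quantum state diffusion}\label{sec: qsd}
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\|\cdot\|$ is the operator norm. A state is a density matrix on $\mathbb{C}^d$, $d\ge2$. An ensemble is any probability measure on states.

Fix a Hamiltonian $H$ and matrices $M_1,\dots,M_m$, and set
\begin{align*}
\mathcal{L}(\rho):=-i[H,\rho]+\sum_a\Big(M_a\rho M_a^\dagger-\frac12\{M_a^\dagger M_a,\rho\}\Big),\qquad
X_M(\rho):=M\rho+\rho M^\dagger-\tr\big(\rho(M+M^\dagger)\big)\rho .
\end{align*}
Sums over $a$ run from $1$ to $m$. We write $X_a:=X_{M_a}$ and $r_a(\rho):=\tr(\rho(M_a+M_a^\dagger))$. The forward process is
\begin{align}
d\rho=\mathcal{L}(\rho)\,dt+\sum_aX_a(\rho)\,dW_a,\label{eq: forward}
\end{align}
with independent real Wiener processes $W_a$. The law of $\rho_t$ is $\mu_t$.

Equation \eqref{eq: forward} describes homodyne detection. Gisin's equation with jump operators $L_k$ is the special case $M_{k1}=L_k/\sqrt2$, $M_{k2}=iL_k/\sqrt2$, with complex noises $\xi_k=(W_{k1}+iW_{k2})/\sqrt2$. For pure states it is the equation of the projector onto the solution of
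\begin{align}
|d\psi\rangle=A|\psi\rangle\,dt+\sum_kB_k|\psi\rangle\,d\xi_k=\Big(A-\frac12\bar l\Big)|\psi\rangle\,dt+\sum_kB_k|\psi\rangle\circ d\xi_k,\label{eq: gisin}
\end{align}
where, in the notation of \cite[Section 2]{VR}, $l_k=\langle\psi|L_k|\psi\rangle$, $B_k=L_k-l_k$, and
\begin{align*}
A=-iH+\sum_k\Big(l_k^*L_k-\frac12L_k^\dagger L_k-\frac12|l_k|^2\Big),\qquad\bar l=-\sum_k\langle\psi|B_k^\dagger B_k|\psi\rangle .
\end{align*}

\paragraph{Linear form.} We use the standard linear representation of \eqref{eq: forward} \cite{BG}. Under a reference probability $\PP_0$, let $Y$ be an $m$-dimensional Wiener process independent of $\rho_0$, and let
\begin{align}
dG=\Big(M_0\,dt+\sum_aM_a\circ dY_a\Big)G,\qquad G_0=1,\label{eq: linear}
\end{align}
with $M_0:=-iH-\frac12\sum_a(M_a^\dagger M_a+M_a^2)$. Put $w(g,\rho):=\tr(g\rho g^\dagger)$ and $g\cdot\rho:=g\rho g^\dagger/w(g,\rho)$. Then $\rho_t=G_t\cdot\rho_0$ and $w_t=w(G_t,\rho_0)$ satisfy $dw=w\sum_ar_a(\rho)\,dY_a$. The physical probability $\PP$ has density $w_t$ with respect to $\PP_0$ on events up to time $t$. Under $\PP$, the process $W=Y-\int r\,dt$ is a Wiener process and $\rho_t$ solves \eqref{eq: forward}. In particular the Stratonovich drift of \eqref{eq: forward} is
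\begin{align}
V_0=\mathcal{L}-\frac12\sum_a(X_a\cdot\partial)X_a=X_{M_0}+\sum_ar_aX_a ,\label{eq: V0}
\end{align}
where $X_a\cdot\partial$ is the directional derivative in the space of Hermitian matrices.

Our bounds involve two parameters. The first is $\Gamma:=\sum_a\|M_a\|^2$, which equals $\sum_k\|L_k\|^2$ for Gisin's equation. The second is the dimension $n\ge2$ of any real Lie algebra $\g$ of complex $d\times d$ matrices that contains $M_0,\dots,M_m$. The choice $n=2d^2$ is always allowed.

\begin{definition}[Score]\label{def: score}
The score at time $t$ is the family of functions $\Lambda_t=(\Lambda_{a,t})_a$ in $L^2(\mu_t)$, if it exists, such that
\begin{align}
\int X_af\,d\mu_t=-\int f\,\Lambda_{a,t}\,d\mu_t\label{eq: score}
\end{align}
for all smooth functions $f$ of a Hermitian matrix. The Fisher information is $I(t):=\int|\Lambda_t|^2d\mu_t$.
\end{definition}

For Gisin's equation we set $\Lambda^{\mathbb{C}}_{k,t}:=(\Lambda_{k1,t}-i\Lambda_{k2,t})/\sqrt2$. It satisfies \eqref{eq: score} for the complex field $Z_k=(X_{k1}-iX_{k2})/\sqrt2=(L_k-\tr(L_k\rho))\rho$. If $\mu_t$ has a smooth positive density $p_t$ on pure states, integration by parts and the formula $\operatorname{div}Z_k=\tr L_k-d\,l_k$ of \cite[Lemma 2]{VR} give
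\begin{align}
\Lambda^{\mathbb{C}}_{k,t}=\tr L_k-d\,l_k+Z_k\log p_t .\label{eq: classical}
\end{align}
This is the coefficient in \cite[Theorem 1]{VR}. Our $I(t)$ includes the geometric term $\tr L_k-d\,l_k$, which the Fisher information of \cite{VR} omits. The square roots of the two quantities differ by at most $d\sqrt{8\Gamma}$.

\section{Fisher information of a diffusion on a Lie group}\label{sec: group}
In this section $\g$ is any real Lie algebra of dimension $n\ge2$ with an inner product, and $M_0,\dots,M_m$ are any elements of $\g$. Expectations refer to the Wiener process $Y$. Set
\begin{align*}
\alpha_a:=\ad M_a\quad(0\le a\le m),\qquad\gamma:=\|\alpha_0+\alpha_0^T\|+2\sum_a\|\alpha_a\|^2 .
\end{align*}
The antisymmetric part of $\alpha_0$ does not enter $\gamma$. This is why the Hamiltonian will drop out.

We solve \eqref{eq: linear} on the simply connected group $\Gp$ with Lie algebra $\g$. The laws $\nu_t$ of $G_t$ form a convolution semigroup. For $x\in\g$ let $\nabla_xf(g):=\frac{d}{d\epsilon}f(e^{\epsilon x}g)|_{\epsilon=0}$. The score $S_{x,t}\in L^2(\nu_t)$ is defined by
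\begin{align}
\int\nabla_xf\,d\nu_t=-\int f\,S_{x,t}\,d\nu_t,\qquad f\in C_c^\infty(\Gp).\label{eq: group score}
\end{align}
We write $S_t:=(S_{M_a,t})_{a=1}^m$ and $J(t):=\int|S_t|^2d\nu_t$.

\begin{proposition}[Uniform bound on the group]\label{prop: group}
Let $0<\delta<T$ and $n\gamma T<1$. Then $S_t$ exists for $0<t\le T$, and
\begin{align*}
J(T)\le\frac{Cn^2\log n}{T},\qquad\int_\delta^TJ(t)\,dt\le Cn^2\log\frac{nT}{\delta},\qquad\int|S_T|^4d\nu_T\le\frac{n^{Cn}}{T^2}.
\end{align*}
\end{proposition}

The rest of the section proves this proposition.

\paragraph{Two reductions.} Rescaling time replaces $M_0,M_a,\gamma,S$ by $TM_0,\sqrt TM_a,T\gamma,\sqrt TS$. We may therefore assume $T=1$ and $n\gamma<1$.

We may also assume that $M_1,\dots,M_m$ span $\g$. To see this, add noise directions $\epsilon e_1,\dots,\epsilon e_n$, where $(e_i)$ is a basis. For small $\epsilon$ we still have $n\gamma<1$, and the laws converge weakly to $\nu_t$ as $\epsilon\to0$. For $p=2,4$ and the conjugate exponent $p'$,
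\begin{align*}
\|S_t\|_{L^p(\nu_t)}=\sup\Big\{\int\sum_a\nabla_{M_a}f_a\,d\nu_t\ :\ f\in C_c^\infty(\Gp;\mathbb{R}^m),\ \|f\|_{L^{p'}(\nu_t)}<1\Big\},
\end{align*}
and $S_t$ exists whenever the supremum is finite. The supremum is lower semicontinuous under weak convergence. All three bounds thus pass to the limit, the second by Fatou's lemma. We keep both assumptions in Lemmas \ref{lem: doubling}--\ref{lem: entropy}.

\paragraph{The Gramian.} Let $dU=U(M_0\,ds+\sum_aM_a\circ dY_a)$ with $U_0=1$. This process multiplies the increments of \eqref{eq: linear} in the opposite order, so $U_t$ also has law $\nu_t$. Define
\begin{align*}
R_s:=\Ad U_s,\qquad v_a(s):=R_sM_a,\qquad\cC_t:=\sum_a\int_0^tv_a(s)v_a(s)^T\,ds,\qquad\Theta:=\sum_aM_aM_a^T,
\end{align*}
where elements of $\g$ are regarded as column vectors. In It\^o form, $dR=R(\beta\,ds+\sum_a\alpha_a\,dY_a)$ with $\beta:=\alpha_0+\frac12\sum_a\alpha_a^2$. Hence $\mathcal{T}_s(K):=\E[R_sKR_s^T]$ is an order-preserving semigroup on symmetric matrices, with generator
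\begin{align*}
\mathcal{A}K=\beta K+K\beta^T+\sum_a\alpha_aK\alpha_a^T .
\end{align*}
Since $\mathcal{A}\mathbf 1\le\gamma\mathbf 1$, we have $\mathcal{T}_s(\mathbf 1)\le e^{\gamma s}\mathbf 1$. For $\lambda>\gamma$ we can define the positive definite matrix
\begin{align*}
Q_\lambda:=\int_0^\infty e^{-\lambda s}\,\mathcal{T}_s(\Theta)\,ds=(\lambda-\mathcal{A})^{-1}\Theta .
\end{align*}
It measures how far the noise spreads in each direction within a time $1/\lambda$. Its eigenvalues can be arbitrarily small, but its relative rate of change is universally bounded.

\begin{lemma}[Doubling]\label{lem: doubling}
For $\lambda>2\gamma$,
\begin{align}
-\frac{dQ_\lambda}{d\lambda}=\int_0^\infty s\,e^{-\lambda s}\,\mathcal{T}_s(\Theta)\,ds\le\frac{8n}{\lambda}\,Q_\lambda .\label{eq: doubling}
\end{align}
\end{lemma}

\begin{proof}
Write $Q=Q_\lambda$ and $\Psi_s=e^{-\lambda s}\mathcal{T}_s$. Then $\Psi_s(Q)\le Q$ and $\Psi_s(\mathbf 1)\le e^{-\lambda s/2}\mathbf 1$. The parallel sum $K:K'=(K^{-1}+K'^{-1})^{-1}$ of positive definite matrices satisfies
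\begin{align*}
\langle z,(K:K')z\rangle=\min_{x+y=z}\big(\langle x,Kx\rangle+\langle y,K'y\rangle\big).
\end{align*}
It is therefore monotone in both arguments. Applying the formula to $R_s^Tz=R_s^Tx+R_s^Ty$ and averaging gives $\Psi_s(K:K')\le\Psi_s(K):\Psi_s(K')$.

Let $q_1,\dots,q_n$ be the eigenvalues of $Q$, and put $F:=\sum_jQ:(q_j\mathbf 1)$. Then $F\le nQ$, and $\Psi_s(F)\le\sum_jQ:(e^{-\lambda s/2}q_j\mathbf 1)$ with equality at $s=0$. Differentiating at $s=0$,
\begin{align*}
(\lambda-\mathcal{A})F\ge\frac\lambda2\sum_jq_j\,Q^2(Q+q_j)^{-2}\ge\frac\lambda8\,Q .
\end{align*}
For the last inequality, keep only the term $j=i$ on the eigenvector with eigenvalue $q_i$. The map $(\lambda-\mathcal{A})^{-1}$ preserves order, so $-dQ/d\lambda=(\lambda-\mathcal{A})^{-1}Q\le8F/\lambda\le8nQ/\lambda$.
\end{proof}

\paragraph{An adapted geometry.} From $Q_\lambda$ we build a norm in which all remaining estimates depend only on $n$. The next three lemmas are proved in Appendices \ref{app: norm}, \ref{app: crude} and \ref{app: entropy}.

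\begin{lemma}[Adapted norm]\label{lem: norm}
There is an inner product on $\g$, with norm $|\cdot|_*$, such that:
\begin{enumerate}
\item $|[x,y]|_*\le2|x|_*|y|_*$ for all $x,y$;
\item $\sum_a|M_a|_*^2\le3$, and $|\langle\alpha_0x,x\rangle_*|\le7|x|_*^2$ for all $x$;
\item in a basis orthonormal for $|\cdot|_*$, $\E\,\cC_\tau\ge\frac12\big(\tau/(8n^2)\big)^{8n}\,\mathbf 1$ for $0<\tau\le1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A crude bound in all directions]\label{lem: crude}
For $0<t\le1$ and $x\in\g$, the score $S_{x,t}$ exists and $\|S_{x,t}\|_{L^4(\nu_t)}\le(n/t)^{Cn}|x|_*$.
\end{lemma}

Let $\mathsf m$ be the left Haar measure, normalized at the identity by $|\cdot|_*$.

\begin{lemma}[Entropy]\label{lem: entropy}
For $0<t\le1$, the law $\nu_t$ has a density $p_t$ with respect to $\mathsf m$, and $h(t):=-\int p_t\log p_t\,d\mathsf m$ satisfies $-Cn^2\log(n/t)\le h(t)\le Cn$.
\end{lemma}

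\paragraph{From entropy to Fisher information.} Let $U$ have law $\nu_t$ and be independent of $Y$, and let $t+s\le1$. Both $UG_s$ and $G_sU$ have law $\nu_{t+s}$. Since $\nabla_x$ commutes with right translations, $S_{t+s}(UG_s)=\E[S_t(U)\,|\,UG_s]$. Hence $J$ is non-increasing.

Next we prove an inequality of de Bruijn type. Given $Y$, the element $G_sU$ has entropy $h(t)$, by left invariance. So $h(t+s)-h(t)$ is the mutual information between $Y$ and $G_sU$, and $h$ is non-decreasing. Let $f\in C_c^\infty(\Gp;\mathbb{R}^m)$. For each fixed $g$, the variable $\exp(f(g)\cdot Y_s-\frac s2|f(g)|^2)$ has mean one. The variational formula for relative entropy, followed by It\^o's formula, gives
\begin{align*}
h(t+s)-h(t)\ge\E\Big[f(G_sU)\cdot Y_s-\frac s2|f(G_sU)|^2\Big]=s\int\Big(\sum_a\nabla_{M_a}f_a-\frac12|f|^2\Big)d\nu_t+o(s).
\end{align*}
By \eqref{eq: group score}, the supremum of the last integral over $f$ is $J(t)/2$. Thus $h'\ge J/2$ almost everywhere, and Lemma \ref{lem: entropy} yields
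\begin{align*}
\int_\delta^1J(t)\,dt\le2\big(h(1)-h(\delta)\big)\le Cn^2\log\frac n\delta .
\end{align*}
With $\delta=1/2$, monotonicity gives $J(1)\le Cn^2\log n$. Finally, $\|S_1\|_{L^4}^2\le\sum_a\|S_{M_a,1}\|_{L^4}^2\le3n^{Cn}$ by Lemmas \ref{lem: norm} and \ref{lem: crude}. This proves Proposition \ref{prop: group}.

\section{Backward SDE}\label{sec: backward}
\subsection{The score of an arbitrary ensemble}
We return to the matrix algebra $\g$ of Section \ref{sec: qsd}, with the inner product $\operatorname{Re}\tr(x^\dagger y)$. The map $\ad(-iH)$ is antisymmetric on the space of all matrices, and $\|M_0+iH\|\le\Gamma$. Therefore $\|\alpha_0+\alpha_0^T\|\le4\Gamma$. Also $\|\alpha_a\|\le2\|M_a\|$, so $\gamma\le12\Gamma$. Set
\begin{align*}
t_*:=\frac{c_*}{\Gamma\,n\log n},
\end{align*}
with a small absolute constant $c_*$; the case $\Gamma=0$ is trivial. Proposition \ref{prop: group} applies up to time $t_*$.

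The group $\Gp$ acts on states through its natural homomorphism to $GL(d,\mathbb{C})$. Fix $t\le t_*$, a state $\rho$ and a smooth $f$, and let $F(g):=w(g,\rho)f(g\cdot\rho)$. Then
\begin{align*}
\nabla_{M_a}F(g)=w(g,\rho)\,(X_af+r_af)(g\cdot\rho).
\end{align*}
Both $F$ and $\nabla_{M_a}F$ are bounded by multiples of $w(\cdot,\rho)\in L^2(\nu_t)$. A right-invariant metric on $\Gp$ is complete, so there are smooth cutoff functions tending to one whose gradients tend to zero uniformly. Thus \eqref{eq: group score} extends to $F$. Averaging over $\rho\sim\mu_0$, we obtain, under the physical probability,
\begin{align*}
\E\big[(X_af+r_af)(\rho_t)\big]=-\E\big[f(\rho_t)\,S_{M_a,t}(G_t)\big].
\end{align*}
So the score exists. Since $|r|^2\le4\Gamma$,
\begin{align}
\Lambda_t(\rho_t)=r(\rho_t)+\E\big[S_t(G_t)\,\big|\,\rho_t\big],\qquad I(t)\le8\Gamma+2\,\E_0\big[w_t|S_t(G_t)|^2\big].\label{eq: transfer}
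\end{align}

It remains to remove the weight $w_t$. As an exponential martingale it satisfies $\E_0w_t^p\le e^{2p^2\Gamma t}$ for $p\ge2$. The choice $p=\log2/(4\Gamma t)$ gives
\begin{align*}
\E_0\big[w_t^2\,1_{w_t>2}\big]\le2^{2-p}e^{2p^2\Gamma t}=4\exp\Big(-\frac{(\log2)^2}{8\Gamma t}\Big).
\end{align*}
By the Cauchy-Schwarz inequality and the fourth moment in Proposition \ref{prop: group},
\begin{align*}
\E_0\big[w_t|S_t(G_t)|^2\big]\le2J(t)+2\exp\Big(-\frac{(\log2)^2}{16\Gamma t}\Big)\frac{n^{Cn}}{t}\le2J(t)+\frac1t,
\end{align*}
if $c_*$ is small enough. We conclude that
\begin{align}
I(t)\le4J(t)+\frac Ct\qquad(t\le t_*).\label{eq: IJ}
\end{align}
This holds for every initial ensemble. For $t>t_*$ we apply it to the initial ensemble $\mu_{t-t_*}$, and find that the score exists with $I(t)\le Cn^2\log n/t_*$. Combined with Proposition \ref{prop: group}, these two estimates give \eqref{eq: pointwise} below. Splitting the time integral at $t_*$ gives \eqref{eq: integrated}.

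From now on we fix a jointly measurable version of $(t,\rho)\mapsto\Lambda_t(\rho)$. One is provided by the Riesz theorem in $L^2(dt\,\mu_t(d\rho))$ on compact time intervals in $(0,\infty)$.

\subsection{Construction of the reverse equation}
The bound on $I$ implies $\int_0^T\E|\Lambda_t(\rho_t)|\,dt<\infty$. Fix $0\le s<t\le T$ and a smooth $f$, and let $u(\sigma,\rho):=\E[f(\rho_t)\,|\,\rho_\sigma=\rho]$. This function is smooth, because the polynomial coefficients of \eqref{eq: forward} may be cut off outside a neighbourhood of the compact set of states. It\^o's formula gives $f(\rho_t)=u(s,\rho_s)+\sum_a\int_s^tX_au(\sigma,\rho_\sigma)\,dW_a$. Using It\^o's isometry, then \eqref{eq: score}, then the Markov property, we get
\begin{align}
\E\big[f(\rho_t)\,(W_a(t)-W_a(s))\big]=\int_s^t\E\big[X_au(\sigma,\rho_\sigma)\big]d\sigma=-\E\Big[f(\rho_t)\int_s^t\Lambda_{a,\sigma}(\rho_\sigma)\,d\sigma\Big].\label{eq: duality}
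\end{align}
Let $\mathcal{H}_t$ be the $\sigma$-field generated by $\rho_t$ and the increments of $W$ on $[t,T]$. It decreases in $t$, and the states after time $t$ are $\mathcal{H}_t$-measurable. Define
\begin{align*}
\tilde\rho_\tau:=\rho_{T-\tau},\qquad\hat W_\tau:=W_{T-\tau}-W_T,\qquad\tilde W_\tau:=\hat W_\tau-\int_0^\tau\Lambda_{T-\sigma}(\tilde\rho_\sigma)\,d\sigma .
\end{align*}
The increments of $W$ after time $t$ are independent of everything up to time $t$. Hence \eqref{eq: duality} says that $\tilde W$ is a martingale for the filtration $(\mathcal{H}_{T-\tau})_{0\le\tau\le T}$. It is continuous and has the same quadratic covariations as $\hat W$. By L\'evy's theorem it is a Wiener process.

Now approximate the stochastic integral in \eqref{eq: forward} over $[T-\tau,T]$ by Riemann sums. Evaluating $X_a$ at the right endpoints instead of the left ones adds, in the limit, the covariation $\int(X_a\cdot\partial)X_a\,dt$. The sums with right endpoints converge to $-\int_0^\tau X_a(\tilde\rho)\,d\hat W_a$, an It\^o integral in the backward filtration. Therefore
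\begin{align}
d\tilde\rho=\Big(-\mathcal{L}+\sum_a(X_a\cdot\partial)X_a\Big)(\tilde\rho)\,d\tau+\sum_aX_a(\tilde\rho)\,d\hat W_a=-V_0(\tilde\rho)\,d\tau+\sum_aX_a(\tilde\rho)\circ d\hat W_a .\label{eq: reversed}
\end{align}

For Gisin's equation and pure states, put $\hat\xi_k=(\hat W_{k1}+i\hat W_{k2})/\sqrt2$ and define $\tilde\xi_k$ likewise. Then $d\hat\xi_k=d\tilde\xi_k+\overline{\Lambda_k^{\mathbb{C}}}\,d\tau$. Solve $|d\psi\rangle=-(A-\frac12\bar l)|\psi\rangle\,d\tau+\sum_kB_k|\psi\rangle\circ d\hat\xi_k$ from a unit vector in the range of $\rho_T$, chosen measurably. By the chain rule its projector solves \eqref{eq: reversed}, so it equals $\tilde\rho$ by pathwise uniqueness. The conversion to It\^o form adds $\bar l/2$ to the drift, as in \eqref{eq: gisin}. We have now established the main theorem, except for the uniqueness statement, which is proved in Appendix \ref{app: girsanov}.

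\begin{theorem}[Backward quantum state diffusion for every ensemble]\label{thm: main}
Let $H$ and $M_1,\dots,M_m$ be arbitrary, let $\mu_0$ be any ensemble, and let $T>0$.
\begin{enumerate}
\item The score exists for every $t>0$. For an absolute constant $C$ and all $0<\delta<T$,
\begin{align}
I(t)&\le Cn^2\log n\,\Big(\frac1t+\Gamma n\log n\Big),\label{eq: pointwise}\\
\int_\delta^TI(t)\,dt&\le Cn^2\log\frac{nT}\delta+C\,\Gamma T\,n^3\log^2n .\label{eq: integrated}
\end{align}
In particular $I(t)\le Cd^4\log d\,(1/t+\Gamma d^2\log d)$.
\item On the closed interval $0\le\tau\le T$, the reversed state $\tilde\rho_\tau=\rho_{T-\tau}$ solves the It\^o SDE
\begin{align}
d\tilde\rho=\Big(-\mathcal{L}+\sum_a\big[(X_a\cdot\partial)X_a+\Lambda_{a,T-\tau}X_a\big]\Big)(\tilde\rho)\,d\tau+\sum_aX_a(\tilde\rho)\,d\tilde W_a,\label{eq: backward}
\end{align}
with independent Wiener processes $\tilde W_a$.
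\item Every continuous state-valued weak solution of \eqref{eq: backward} that starts from $\mu_T$, and satisfies $\int_0^\tau|\Lambda_{T-\sigma}(\tilde\rho_\sigma)|^2d\sigma<\infty$ almost surely for all $\tau<T$, has the law of the reversed process.
\item For Gisin's equation and any ensemble of pure states, $\tilde\rho$ is the projector onto a solution of
\begin{align}
|d\psi\rangle=\Big[-A+\bar l+\sum_k\overline{\Lambda^{\mathbb{C}}_{k,T-\tau}}\,B_k\Big]|\psi\rangle\,d\tau+\sum_kB_k|\psi\rangle\,d\tilde\xi_k .\label{eq: backward vector}
\end{align}
\end{enumerate}
\end{theorem}

By \eqref{eq: classical}, part 4 reduces to \cite[Theorem 1]{VR} when the density is smooth and positive. Since $\E\tilde\rho_\tau=\E\rho_{T-\tau}$, the backward ensemble unravels $-\mathcal{L}$ in all cases.

\subsection{Learned score}
Let $s_t(\rho)\in\mathbb{R}^m$ be bounded and measurable. Replace $\Lambda$ by $s$ in \eqref{eq: backward} and start from an ensemble $q$. For $s=0$ the equation has smooth coefficients, and by \eqref{eq: V0} it preserves the set of states. For general $s$, Girsanov's theorem then gives a weak solution, unique in law. Let $\hat\mu_\delta$ be its law at reverse time $T-\delta$.

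\begin{corollary}[Error of a learned score]\label{cor: learned}
For every Lindbladian, every initial ensemble and $0<\delta<T$,
\begin{align*}
\mathrm{KL}(\mu_\delta\,\|\,\hat\mu_\delta)\le\mathrm{KL}(\mu_T\,\|\,q)+\frac12\int_\delta^T\!\!\int|\Lambda_t-s_t|^2\,d\mu_t\,dt .
\end{align*}
The last term is finite, and for $s=0$ it is bounded by \eqref{eq: integrated}.
\end{corollary}

The proof is in Appendix \ref{app: girsanov}. The inequality goes back to Song et al.\ \cite{Song}. Its version in \cite[Proposition 3]{VR} requires a positive density and a Lipschitz score, and neither is needed here.

\section{Sharpness}\label{sec: limits}
At weak coupling, a matrix element of the state is close to a Wiener integral $\int_0^tu\,d\xi$. Its score is large when $u$ is concentrated near the final time. A Hamiltonian can supply $d^2-d+1$ distinct frequencies with which to shape $u$, and this leads to the following lower bounds.

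\begin{proposition}[Lower bounds]\label{prop: lower}
Let $d\ge2$ and $\varepsilon>0$. Consider Gisin's equation with one jump operator $L$, started from one pure state $\psi_0$.
\begin{enumerate}
\item For every $t>0$ there are $H,L,\psi_0$ with $\Gamma\le\varepsilon$ and $t\,I(t)\ge2(d^2-d+1)^2-\varepsilon$.
\item For all $0<\delta<T$ there are $H,L,\psi_0$ with $\Gamma\le\varepsilon$, $n=2d-1$ and
\begin{align*}
\int_\delta^TI(t)\,dt\ge\Big(\frac{(n-1)^2}2-\varepsilon\Big)\log\frac T\delta .
\end{align*}
\end{enumerate}
\end{proposition}

The best coefficient of $1/t$ in dimension $d$ therefore lies between $2(d^2-d+1)^2$ and $Cd^4\log d$. For $\delta\le T/n$, the first term of \eqref{eq: integrated} is optimal in $n$ up to an absolute constant.

The next example shows that reversal is not a consequence of smooth coefficients alone. It is in the spirit of Walsh's non-reversible semimartingale \cite{Walsh}.

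\begin{proposition}[A time-dependent Hamiltonian]\label{prop: failure}
Let $d=3$, $L=(|2\rangle+|3\rangle)\langle1|$ and $H(t)=\theta'(t)|3\rangle\langle3|$, where $\theta(t)=e^{-1/(t-1)}$ for $t>1$ and $\theta(t)=0$ for $t\le1$. For Gisin's equation started from $|1\rangle$, the process $(\rho_{2-\tau})_{0\le\tau\le1}$ is not a semimartingale.
\end{proposition}

Both propositions are proved in Appendix \ref{app: limits}.

\section{Discussion}\label{sec: discussion}
We have shown that the backward equation of quantum state diffusion needs no regularity assumption. At short times its Fisher information is at most $d^4/t$ up to a logarithm, for all Hamiltonians and ensembles, and this order is attained.

We do not know whether the factor $\log n$ in \eqref{eq: pointwise} is necessary, and we make no claim that the terms proportional to $\Gamma$ are optimal. We have also not extended the time discretization bound of \cite{VR}. Besides a bound on $I(t)$, its proof uses a martingale property that comes from the unitary symmetry of the depolarizing channel.

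\appendix
\section{Proof of Lemma \ref{lem: norm}}\label{app: norm}
The norm defined by $Q_\lambda$ controls the coefficients of the equation. Adding a second term makes it control the bracket as well.

\begin{proof}
Take $\lambda=2/n>2\gamma$ and $Q=Q_\lambda$, and let $|x|_Q^2:=\langle x,Q^{-1}x\rangle$. In a basis orthonormal for $|\cdot|_Q$, the equation $(\lambda-\mathcal{A})Q=\Theta$ reads
\begin{align}
\alpha_0+\alpha_0^T+\frac12\sum_a\big(\alpha_a^2+(\alpha_a^2)^T\big)+\sum_a\alpha_a\alpha_a^T+\sum_aM_aM_a^T=\lambda\mathbf 1 .\label{eq: lyapunov}
\end{align}
Let $\|\cdot\|_{\rm HS}$ be the Hilbert-Schmidt norm in this basis, and define
\begin{align*}
|x|_*^2:=|x|_Q^2+\|\ad x\|_{\rm HS}^2 .
\end{align*}
Part 1 follows from $|[x,y]|_Q\le\|\ad x\|_{\rm HS}|y|_Q$ and $\ad[x,y]=[\ad x,\ad y]$.

The traces of $\alpha_0$ and $\alpha_a^2$ do not depend on the basis, so they can be estimated with the original inner product. The trace of \eqref{eq: lyapunov} thus gives
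\begin{align*}
\sum_a|M_a|_*^2=n\lambda-2\tr\alpha_0-\sum_a\tr\alpha_a^2\le2+n\gamma\le3 .
\end{align*}
Inserting this in \eqref{eq: lyapunov} gives $\|\alpha_0+\alpha_0^T\|\le\lambda+6\le7$ in the $Q$-orthonormal basis. Hence $|\langle\alpha_0x,x\rangle_Q|\le\frac72|x|_Q^2$ and $|\langle[\alpha_0,\ad x],\ad x\rangle_{\rm HS}|\le7\|\ad x\|_{\rm HS}^2$. This proves part 2.

For part 3, let $\lambda'=16n/\tau$. By \eqref{eq: doubling}, the part $s>\tau$ of the integral defining $Q_{\lambda'}$ is at most $\tau^{-1}(8n/\lambda')Q_{\lambda'}=\frac12Q_{\lambda'}$. Integrating \eqref{eq: doubling} from $\lambda$ to $\lambda'$ then gives
\begin{align*}
\E\,\cC_\tau=\int_0^\tau\mathcal{T}_s(\Theta)\,ds\ge\frac12Q_{\lambda'}\ge\frac12\Big(\frac\lambda{\lambda'}\Big)^{8n}Q=\frac12\Big(\frac\tau{8n^2}\Big)^{8n}Q .
\end{align*}
This inequality between quadratic forms on covectors holds in any basis. In a basis orthonormal for $|\cdot|_*$ we have $Q\ge\mathbf 1$, because $|\cdot|_Q\le|\cdot|_*$.
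\end{proof}

\section{Proof of Lemma \ref{lem: crude}}\label{app: crude}
The matrix $\cC_t$ is the Malliavin covariance of $U_t$. We turn the lower bound on its mean into a bound on its inverse, and then integrate by parts. We need the Carbery-Wright inequality \cite[Theorem 8]{CW}: a nonzero polynomial $P$ of degree at most $k$ in Gaussian variables satisfies
\begin{align}
\PP\big(|P|\le\epsilon\,\E|P|\big)\le Ck\,\epsilon^{1/k}.\label{eq: CW}
\end{align}
The constant does not depend on the number of variables. By approximation in $L^2$, the inequality also holds for sums of Wiener chaoses of order at most $k$.

\begin{proof}
We work in a basis orthonormal for $|\cdot|_*$ and drop the star. By Lemma \ref{lem: norm}, $\sum_a\|\alpha_a\|^2\le12$ and $|\langle\beta x,x\rangle|\le13|x|^2$. Let $\ell$ be a unit vector. By It\^o's formula, the drifts and the rates of quadratic variation of $\log|R_s^T\ell|$ and $\log|R_s^{-1}\ell|$ are bounded by absolute constants. Summing over a basis gives, for $p\ge2$ and a constant $C_p$ that depends only on $p$,
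\begin{align}
\E N^p\le C_p\,n^{p/2},\qquad N:=\sup_{s\le1}\max\big(\|R_s\|,\|R_s^{-1}\|\big).\label{eq: N}
\end{align}
Note also that $\tr\cC_t\le3N^2$.

\emph{One short interval.} We claim that there is an absolute constant $C_0$ such that, for every unit $\ell$ and $\tau\le n^{-C_0}$,
\begin{align}
\PP\big(\langle\ell,\cC_\tau\ell\rangle\ge\tau^{20n}\big)\ge\frac12 .\label{eq: block}
\end{align}
We have $\langle\ell,\cC_\tau\ell\rangle=\|F\|_2^2$, where $F=(\langle R_s^T\ell,M_a\rangle)_{a,s}$ is a random element of $L^2([0,\tau];\mathbb{R}^m)$. The chaos components of $R_s^T\ell$ are
\begin{align*}
\ell_s^{(0)}=e^{s\beta^T}\ell,\qquad\ell_s^{(k+1)}=\sum_a\int_0^se^{(s-\sigma)\beta^T}\alpha_a^T\ell_\sigma^{(k)}\,dY_a(\sigma).
\end{align*}
By induction, $\E|\ell_s^{(k)}|^2\le e^{26s}(12s)^k/k!$. Let $F'$ be the sum of the chaos components of $F$ of order less than $30n$. Then $\E\|F-F'\|_2^2\le C\tau^{30n}$. For large $C_0$, Lemma \ref{lem: norm} gives $\E\|F\|_2^2\ge2\tau^{10n}$, and hence $\E\|F'\|_2^2\ge\tau^{10n}$. The variable $\|F'\|_2^2$ has degree at most $60n$. By \eqref{eq: CW} and Markov's inequality,
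\begin{align*}
\PP\big(\|F'\|_2\le2\tau^{10n}\big)\le Cn\,\tau^{1/6},\qquad\PP\big(\|F-F'\|_2\ge\tau^{10n}\big)\le C\tau^{10n}.
\end{align*}
For large $C_0$ both probabilities are at most $1/4$, which proves \eqref{eq: block}.

\emph{Many intervals.} Let $B_0=\lceil(n/t)^{C_1}\rceil$, with a large absolute constant $C_1\ge C_0$. Cut $[0,t]$ into $B\ge B_0$ intervals of length $\tau=t/B$, so that $B^{-2}\le\tau\le B^{-1}$. The interval starting at $s$ contributes $\langle R_s^T\ell,\cC'_\tau R_s^T\ell\rangle$ to $\langle\ell,\cC_t\ell\rangle$, where $\cC'_\tau$ is a copy of $\cC_\tau$ independent of the past. Apply \eqref{eq: block} conditionally to each interval in turn, with the unit vector in the direction of $R_s^T\ell$. Since $|R_s^T\ell|\ge1/N$,
\begin{align*}
\PP\big(\langle\ell,\cC_t\ell\rangle<\tau^{20n}N^{-2}\big)\le2^{-B}.
\end{align*}
Choose a $\frac14\tau^{12n}$-net of the unit sphere with at most $(12\tau^{-12n})^n\le B^{26n^2}$ points. Suppose that $N\le\tau^{-n}$ and that the above event occurs for no point of the net. Then the function $\ell\mapsto\langle\ell,\cC_t\ell\rangle^{1/2}$ is at least $\tau^{11n}$ on the net and has Lipschitz constant at most $\sqrt3\,\tau^{-n}$. So it is at least $\frac12\tau^{11n}$ on the sphere, and the least eigenvalue $\lambda_{\min}$ of $\cC_t$ is at least $\tau^{23n}\ge B^{-46n}$. With $p=800$ in \eqref{eq: N} and $C_1$ large,
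\begin{align*}
\PP\big(\lambda_{\min}<B^{-46n}\big)\le B^{26n^2}2^{-B}+Cn^{400}B^{-800n}\le Cn^{400}B^{-800n}.
\end{align*}
Since $16\cdot46<800$, summing over $B=2^jB_0$ gives
\begin{align}
\E\,\lambda_{\min}^{-16}\le(n/t)^{Cn}.\label{eq: inverse}
\end{align}

\emph{Integration by parts.} Let $\mathsf D$ be the Malliavin derivative. For $f\in C_c^\infty(\Gp)$ and $s\le\sigma\le t$, the usual formulas for solutions of SDEs \cite{Nualart,Melcher} read
\begin{align*}
\mathsf D_s^af(U_t)=(\nabla_{v_a(s)}f)(U_t),\qquad\mathsf D_s^av_b(\sigma)=[v_a(s),v_b(\sigma)].
\end{align*}
In particular $\|\mathsf D_s^a\cC_t\|\le4|v_a(s)|\tr\cC_t$. The process $u_a(s):=\langle v_a(s),\cC_t^{-1}x\rangle$ satisfies $\sum_a\int_0^tu_av_a\,ds=x$. Hence $\E\,\nabla_xf(U_t)=\E[f(U_t)\,\mathsf D^*u]$, where the Skorokhod integral is
\begin{align*}
\mathsf D^*u=\Big\langle\cC_t^{-1}x,\sum_a\int_0^tv_a\,dY_a\Big\rangle+\sum_a\int_0^t\big\langle\cC_t^{-1}(\mathsf D_s^a\cC_t)\,\cC_t^{-1}x,v_a(s)\big\rangle\,ds .
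\end{align*}
It follows that
\begin{align*}
|\mathsf D^*u|\le|x|\Big(\lambda_{\min}^{-1}\Big|\sum_a\int_0^tv_a\,dY_a\Big|+36N^4\lambda_{\min}^{-2}\Big).
\end{align*}
By \eqref{eq: N}, \eqref{eq: inverse} and the Burkholder and Cauchy-Schwarz inequalities, the $L^4$ norm of $\mathsf D^*u$ is at most $(n/t)^{Cn}|x|$. The score is $S_{x,t}(U_t)=-\E[\mathsf D^*u\,|\,U_t]$.
\end{proof}

\section{Proof of Lemma \ref{lem: entropy}}\label{app: entropy}
Equip $\Gp$ with the right-invariant Riemannian metric defined by $|\cdot|_*$. We first describe this metric in exponential coordinates. The upper bound then follows from the growth of balls, and the lower bound from Lemma \ref{lem: crude}.

\begin{proof}
By Lemma \ref{lem: crude}, all first derivatives of $\nu_t$ are finite measures, so $\nu_t$ has a density $p_t$. The fields $\nabla_x$ preserve $\mathsf m$, and hence $\nabla_xp_t=p_tS_{x,t}$ in the weak sense.

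The Riemannian volume is $\vol=(\det\Ad)\,\mathsf m$. Since $\E\log\det R_t=t\tr\alpha_0$, the entropy $h_{\vol}$ of $\nu_t$ relative to $\vol$ equals $h(t)+t\tr\alpha_0$. As $|\tr\alpha_0|\le n\gamma/2\le1/2$, it suffices to bound $h_{\vol}$.

\emph{Exponential coordinates.} For $|x|_*\le1/4$ we have $\|\ad x\|\le1/2$ in the adapted norm. The right-trivialized differential $(e^{\ad x}-1)/\ad x$ of the exponential therefore has its singular values in $[1/2,2]$.

The exponential is also injective on this ball, by the argument of \cite{LT}. If $e^x=e^y$, the principal logarithm of $e^{\ad x}=e^{\ad y}$ gives $\ad x=\ad y$. So $x-y$ is central and $e^{x-y}=1$. A connected normal Lie subgroup of a simply connected Lie group is simply connected \cite[Theorem 3.18.2]{Var}. The identity component of the centre is thus a vector group, and $x=y$.

Consequently, for $r\le1/8$, the open ball $\mathcal B(r)$ around the identity contains $\exp\{|x|_*<r\}$ and is contained in $\exp\{|x|_*<2r\}$. With $\omega_n\le6$ the volume of the Euclidean unit ball,
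\begin{align*}
\omega_n(r/2)^n\le\vol\mathcal B(r)\le\omega_n(4r)^n .
\end{align*}
Let $r_0=1/20$. A maximal $r_0$-separated subset of $\mathcal B(2r_0)$ has at most $\vol\mathcal B(5r_0/2)/\vol\mathcal B(r_0/2)\le40^n$ points. By homogeneity and induction, $\mathcal B((j+1)r_0)$ is covered by $40^{nj}$ balls of radius $r_0$. Hence there is an absolute constant $C_2$ such that, for all $g_0$,
\begin{align}
\int e^{-C_2n\operatorname{dist}(g,g_0)}\,d\vol(g)\le C^n .\label{eq: growth}
\end{align}

\emph{Upper bound.} The process $\bar U_s:=U_se^{-sM_0}$ solves $d\bar U=\bar U\sum_aM_a(s)\circ dY_a$, with $M_a(s)=e^{s\alpha_0}M_a$. By Lemma \ref{lem: norm}, $\sum_a|M_a(s)|_*^2\le C$ for $s\le2$. After a stopping time $\sigma\le1$, write $\bar U_s=\bar U_\sigma e^{x_s}$ until $|x_s|_*$ reaches $1/8$. Then
\begin{align*}
dx=\sum_a\frac{\ad x}{1-e^{-\ad x}}\,M_a(s)\circ dY_a .
\end{align*}
By the bound on the bracket, this power series in $\ad x$ and its derivative in $x$ are bounded by absolute constants. So are the It\^o drift of $x$ and the sum of the squared norms of its diffusion coefficients. Given the past, the exit therefore takes longer than some absolute time $c$ with probability at least $1/2$.

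Start at $\sigma=0$ and restart at each exit. The expected number of exits before time $1$ is at most $C$. The function $g\mapsto\operatorname{dist}(g,1)$ is subadditive under multiplication, and $\operatorname{dist}(e^x,1)\le|x|_*$. It follows that $\E\operatorname{dist}(U_t,e^{tM_0})=\E\operatorname{dist}(\bar U_t,1)\le C$. Gibbs' inequality and \eqref{eq: growth} now give $h_{\vol}\le Cn$.

\emph{Lower bound.} Let $\zeta\in\g$ be independent of $U_t$. Take its coordinates in an orthonormal basis to be independent, each with density $b^{-1}\cos^2(\pi y/(2b))$ on $[-b,b]$, where $b=1/(4\sqrt n)$. Then $|\zeta|_*\le1/4$, and the density $\varphi$ of $\zeta$ has Euclidean Fisher information $n\pi^2/b^2=16\pi^2n^2$.

Set $Z:=e^{-\zeta}U_t$. The pair $(\zeta,Z)$ has density $\varphi(x)\,p_t(e^xz)$ with respect to $dx\,\mathsf m(dz)$. Let $j(z)$ be the Euclidean Fisher information of $\zeta$ given $Z=z$. Differentiating this density in $x$, we find, with $K=(n/t)^{Cn}$ the constant of Lemma \ref{lem: crude},
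\begin{align*}
\E\,j(Z)\le32\pi^2n^2+8nK^2 .
\end{align*}
Stam's inequality \cite{Stam} states that a density on $\mathbb{R}^n$ with Fisher information $j$ has entropy at least $\frac n2\log(2\pi en/j)$. Given $Z=z$, the element $U_t$ is the image of $\zeta$ under the injective map $x\mapsto e^xz$, whose Jacobian is at least $2^{-n}$. Conditioning does not increase entropy, so by Jensen's inequality
\begin{align*}
h_{\vol}\ge-\frac n2\log\E\,j(Z)-n\log2\ge-Cn^2\log\frac nt .
\end{align*}
This completes the proof.
\end{proof}

\section{Proof of uniqueness in Theorem \ref{thm: main} and of Corollary \ref{cor: learned}}\label{app: girsanov}
Both statements follow from Girsanov's theorem, after stopping the process before the score accumulates too much energy.

\begin{proof}
Take a solution as in part 3 of the theorem, defined under a probability $\PP$, and fix $0<\delta<T$. Let $\sigma_k$ be the first time at which $\int_0^\tau|\Lambda|^2$ reaches $k$, or $T-\delta$ if this comes earlier. It is a stopping time of the path $\tilde\rho$, and almost surely $\sigma_k=T-\delta$ for large $k$.

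By Novikov's criterion there is an equivalent probability $\PP_k$ under which $W':=\tilde W+\int_0^{\cdot\wedge\sigma_k}\Lambda\,d\tau$ is a Wiener process independent of $\tilde\rho_0\sim\mu_T$. Up to $\sigma_k$, the process $\tilde\rho$ is the unique strong solution of \eqref{eq: reversed} driven by $W'$. Hence the stopped path and the density
\begin{align*}
\frac{d\PP}{d\PP_k}=\exp\Big(\int_0^{\sigma_k}\Lambda\cdot dW'-\frac12\int_0^{\sigma_k}|\Lambda|^2d\tau\Big)
\end{align*}
are functionals of $(\tilde\rho_0,W')$ that do not depend on the chosen solution. So the law of the stopped path is determined. Letting $k\to\infty$ and then $\delta\to0$ proves uniqueness, by continuity of the paths.

For the corollary, let $P$ and $P^s$ be the path laws of the exact and the learned process on $[0,T-\delta]$. We may assume $\mathrm{KL}(\mu_T\|q)<\infty$. Apply Girsanov's theorem with the drift $\Lambda-s$ stopped at $\sigma_k$. Under the new probability, $\tilde\rho$ solves the learned equation up to $\sigma_k$, and its stopped law given the initial state is unique by the argument above. The relative entropy of this change of probability is $\frac12\E\int_0^{\sigma_k}|\Lambda-s|^2d\tau$. By the chain rule, the relative entropy of the stopped path laws is at most the right-hand side $\mathcal E$ of the corollary.

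For a bounded path functional $\phi\ge0$, the variational formula now gives
\begin{align*}
\E_P\big[\phi\,1_{\sigma_k=T-\delta}\big]\le\mathcal E+\log\E_{P^s}e^\phi .
\end{align*}
Letting $k\to\infty$ and taking the supremum over $\phi$ yields $\mathrm{KL}(P\|P^s)\le\mathcal E$. Data processing at the final time finishes the proof.
\end{proof}

\section{Proof of Propositions \ref{prop: lower} and \ref{prop: failure}}\label{app: limits}
\begin{proof}[Proof of Proposition \ref{prop: lower}]
Let $H=\eta\operatorname{diag}(2,4,\dots,2^d)$ and $L=\kappa K$, with small parameters $\eta,\kappa>0$. Put $K(s)=e^{iHs}Ke^{-iHs}$. For a vector $|\chi\rangle$ orthogonal to $|\psi_0\rangle$, define
\begin{align*}
u(s):=\langle\chi|K(s)|\psi_0\rangle,\qquad f(\rho):=\kappa^{-1}\langle\chi|e^{iHt}\rho\,e^{-iHt}|\psi_0\rangle .
\end{align*}
The state in the interaction picture, $\rho'_s=e^{iHs}\rho_se^{-iHs}$, satisfies
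\begin{align*}
d\rho'=\kappa\Big[\big(K(s)-\tr(K(s)\rho')\big)\rho'\,d\xi+\text{h.c.}\Big]+O(\kappa^2)\,ds .
\end{align*}
Thus $\rho'_s\to|\psi_0\rangle\langle\psi_0|$ in $L^2$ as $\kappa\to0$, uniformly for $s\le t$. Since $\langle\chi|\psi_0\rangle=0$, it follows that $f(\rho_t)\to\int_0^tu\,d\xi$ and $(Zf)(\rho_t)\to u(t)$ in $L^2$, where $Z$ is the complex noise field. By \eqref{eq: score} and the Cauchy-Schwarz inequality, $|\E\,Zf|^2\le\frac12I(t)\,\E|f|^2$. For $u\not\equiv0$ we obtain
\begin{align}
\liminf_{\kappa\to0}I(t)\ge\frac{2|u(t)|^2}{\int_0^t|u(s)|^2ds}.\label{eq: ratio}
\end{align}

Suppose that $u$ can be any linear combination of $N$ functions $e^{i\eta\omega s}$ with fixed distinct $\omega$. As $\eta\to0$, divided differences in the frequency converge locally uniformly to $(is)^j/j!$ for $j<N$. So $u$ can approximate any polynomial of degree less than $N$. Take the polynomial $\sum_{j<N}(2j+1)P_j(2s/t-1)$, where $P_j$ are the Legendre polynomials. Its value at $t$ is $N^2$ and the integral of its square is $tN^2$. The right-hand side of \eqref{eq: ratio} then tends to $2N^2/t$.

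For part 1, take for $\psi_0$ and $\chi$ two vectors of the Fourier basis, so that none of their entries vanishes. Then
\begin{align*}
u(s)=\sum_{j,k}\overline{\chi_j}\,K_{jk}\,(\psi_0)_k\,e^{i\eta(2^j-2^k)s}.
\end{align*}
The differences $2^j-2^k$ take $N=d^2-d+1$ distinct values, and the coefficients can be prescribed by the choice of $K$. Choose $\eta$ small, then $K$, and finally $\kappa$ small.

For part 2, take $|\psi_0\rangle=|1\rangle$ and $K=\sum_{j\ge2}|j\rangle\langle1|$. The matrix $M_0$ is diagonal. Together with the complex span of the $|j\rangle\langle1|$, $j\ge2$, it spans a real Lie algebra of dimension $n=2d-1$. Varying $\chi$ alone makes $u$ an arbitrary combination of $N=d-1$ exponentials. The dynamics does not depend on $\chi$, so
\begin{align*}
\liminf_{\eta\to0}\,\liminf_{\kappa\to0}I(t)\ge\frac{2(d-1)^2}t=\frac{(n-1)^2}{2t}
\end{align*}
for all $t>0$. Two applications of Fatou's lemma conclude the proof.
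\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: failure}]
Let $\zeta=(Y_1+iY_2)/\sqrt2$. The solution $\phi=G_t|1\rangle$ of the linear equation has components
\begin{align*}
\phi_1=e^{-t},\qquad\phi_2=\int_0^te^{-s}d\zeta,\qquad\phi_3=e^{-i\theta(t)}\int_0^te^{i\theta(s)-s}d\zeta .
\end{align*}
Define
\begin{align*}
z_t:=\big(\phi_2,\ e^{i\theta(t)}\phi_3-\phi_2\big)^T=\int_0^tv\,d\zeta,\qquad v(s):=e^{-s}\big(1,\ e^{i\theta(s)}-1\big)^T .
\end{align*}
The variables $z_t$ and $\rho_t$ determine each other through maps that are smooth, also in $t$. Suppose that the reversal of $\rho$ is a semimartingale on $0\le\tau\le1$. Then it is one in its own filtration. Since $\PP$ and $\PP_0$ are equivalent, the reversal of $z$ is a semimartingale under $\PP_0$.

Under $\PP_0$, $z$ is a Gaussian Markov process with covariance $\Sigma_t=\int_0^tvv^\dagger ds$, which is invertible for $t>1$. For $s<t$ we have $\E_0[z_s\,|\,z_t]=\Sigma_s\Sigma_t^{-1}z_t$. On $t>1$ the reversed process thus has the drift $-v(t)v(t)^\dagger\Sigma_t^{-1}z_t$. The first component $b_t$ of this drift is a centred Gaussian process. For $1<t\le2$,
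\begin{align*}
\E_0|b_t|^2=e^{-2t}\,v(t)^\dagger\Sigma_t^{-1}v(t)\ge\frac{e^{-2t}|v_2(t)|^2}{\int_0^t|v_2|^2ds}\ge\frac c{(t-1)^2},
\end{align*}
because $|v_2|$ is comparable to $\theta$ and $\int_1^t\theta^2ds\le\frac12(t-1)^2\theta(t)^2$. Hence $\E_0\int_1^2|b_t|\,dt=\infty$.

On the other hand, the semimartingale property forces $\int_1^2|b_t|\,dt<\infty$ almost surely. By Fernique's theorem, an almost surely finite measurable seminorm of a Gaussian process has finite expectation. This is a contradiction.
\end{proof}

\end{document}
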